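# Learning and generalization errors of the nonlinear perceptron to all orders, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a nonlinear perceptron with $n$ weights, trained at positive temperature on $M$ noisy examples. We expand its mean learning and generalization errors to every order in $n/M$, with remainder bounds whose constants do not depend on $n$. The first term is universal, and it holds whenever $n/M\to0$ if inputs and noise have bounded moments of some order greater than two. Neither convexity of the Hamiltonian nor independence of the input components is assumed.

## 1 Introduction

The perceptron is the simplest neural network. It maps an input $\mathbf x\in\mathbf R^n$ to the output $\sigma((\mathbf w,\mathbf x))$, where $\sigma$ is a sigmoid and $\mathbf w$ is the vector of weights. In the teacher–student setting, a perceptron with weights $\mathbf w^0$ produces $M$ examples, corrupted by noise of amplitude $t$. The student draws $\mathbf w$ from the Gibbs measure of the squared error at inverse temperature $\beta$. One wants to know the student's error on the training set (the learning error) and on a new example (the generalization error).

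Solla and Levin [1] treated the linear case. For smooth networks, Seung, Sompolinsky and Tishby [2] used the replica method to predict a universal decay as $1/\alpha$, where $\alpha=M/n$ and $n\to\infty$ first. Shcherbina and Tirozzi [3] studied the nonlinear perceptron rigorously for fixed $n$. They obtained the terms of order $1/M$ for $t=0$, and the limits with an error $O(1/M)$ for $t\ne0$. For fixed $n$ the terms of order $1/M$ are also known in the presence of noise, under other regularity conditions: see Amari and Murata [4] and, for general $\beta$, Watanabe [5, 6].

One approach to growing $n$ is a local approximation of the Hamiltonian. Spokoiny [7] brackets it between quadratic forms when $n/M$ is small, under exponential moment conditions. Katsevich [8] justifies the Laplace expansion for $n^2\ll M$. The work closest to ours is that of Katsevich and Katsevich [9], who expand the logarithm of a Laplace integral to order $L$ when $n^{L+1}\ll M^L$. They require the derivative tensors of the normalized Hamiltonian to be bounded in operator norm. In our model a single example contributes a term of size $n^{k/2}/M$ to the $k$-th tensor, so this requirement is a further restriction on $n$.

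Another approach keeps $n/M$ fixed and relies on Gaussian or independent input components. Exact limits are known for Bayes-optimal learning [10], for mismatched log-concave regression [11], and for non-convex minimization in a replica symmetric regime [12]. For non-convex losses at positive temperature there are variational bounds [13], and a formula for the spherical model without a teacher [14].

Here we prove estimates which hold for all $n$ and $M$ at once. Theorem 1 gives the universal law in the whole range $n/M\to0$, assuming only moments of order $p>2$. Theorem 2 gives the complete expansion in $n/M$, which remains informative when $n$ is a small fixed fraction of $M$. Theorem 3 gives the second term for $t=0$ and shows that the range $n/M\to0$ cannot be enlarged. The expansions are asymptotic, and we do not claim a closed formula at fixed $n/M$.

We do not approximate the Gibbs measure by a Gaussian one. Instead we integrate by parts in $\mathbf w$ and remove one example, which gives a triangular system of equations for the moments of several replicas. The removal of an example is the cavity method [15]. Integration by parts is used at first order and fixed $n$ in [5], and the iteration of such identities is familiar from the $1/n$ expansion of matrix models [16]. The Gaussian smoothing in Proposition 2 comes from [17, 18].

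Section 2 contains the model and the theorems. Section 3 derives the theorems from three propositions, which are proved in Section 4.

## 2 Model and results

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product and norm. The norm $\|T\|$ of a multilinear form is the supremum of $|T|$ on unit vectors. Fix $K\ge1$, $p>2$, $\beta>0$ and $t\in\mathbf R$, and put $r=1/K$. Let $\sigma:\mathbf R\to(-1,1)$ satisfy

$$\sigma'>0,\qquad \sup(|\sigma'|+|\sigma''|)<\infty. \tag{2.1}$$

Let $(\mathbf x^{(\mu)},\eta^{(\mu)})$ be independent copies of a pair $(\mathbf x,\eta)\in\mathbf R^n\times\mathbf R$, where $\eta$ is independent of $\mathbf x$, $E\eta=0$ and $E\eta^2=1$. We assume that for every unit vector $\theta$

$$E(\mathbf x,\theta)^2\ge K^{-1},\qquad E|(\mathbf x,\theta)|^p\le K,\qquad E|\eta|^p\le K,\qquad |\mathbf w^0|\le K. \tag{2.2}$$

Let $\rho$ be a probability density which is positive and of class $C^1$ on the ball $\mathcal B=\{|\mathbf w-\mathbf w^0|\le r\}$. Put $\varphi(\mathbf v)=\ln\rho(\mathbf w^0+\mathbf v)$ and assume

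$$\int_{\mathcal B}\rho\,d\mathbf w\ge e^{-Kn},\qquad |\nabla\varphi(\mathbf v)|\le Kn\quad(|\mathbf v|\le r). \tag{2.3}$$

For bounded $|\mathbf w^0|$, the centered Gaussian density with covariance $n^{-1}\mathbf I$ satisfies (2.3) with $K$ independent of $n$. So does the uniform density on the ball $|\mathbf w|\le|\mathbf w^0|+1$.

Following [3], set

$$H_M(\mathbf w)=\frac12\sum_{\mu=1}^M\big(\sigma((\mathbf w,\mathbf x^{(\mu)}))-\sigma((\mathbf w^0,\mathbf x^{(\mu)}))+t\eta^{(\mu)}\big)^2,\qquad Z_M=\int\rho\, e^{-\beta H_M}d\mathbf w,$$

and let $\langle\cdot\rangle$ be the average with density $Z_M^{-1}\rho\,e^{-\beta H_M}$. The learning error, the generalization error and the mean square test error are

$$\mathcal L_M=\frac1M\langle H_M\rangle,\qquad \mathcal G_M=-\ln\frac{Z_{M+1}}{Z_M},\qquad \mathcal E_M=\langle H_{M+1}-H_M\rangle .$$

Put $\varepsilon=n/M$. **The positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $K,p,\sigma,\beta,t$.**

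**Theorem 1** *Assume (2.1)–(2.3) with $2<p\le6$, and let $\gamma=2p/(p+2)>1$. Then for all $n,M\ge1$*

$$\begin{aligned}
E\{\mathcal L_M\}&=\frac{t^2}2+\Big(\frac1\beta-t^2\Big)\frac n{2M}+O(\varepsilon^\gamma),\\
E\{\mathcal E_M\}&=\frac{t^2}2+\Big(\frac1\beta+t^2\Big)\frac n{2M}+O(\varepsilon^\gamma),\\
E\{\mathcal G_M\}&=\frac{\beta t^2}2+\frac n{2M}+O(\varepsilon^\gamma).
\end{aligned} \tag{2.4}$$

For higher orders we need one of the following two conditions.

**(A)** $E\exp(\eta^2/K)\le K$.

**(B)** $E|\eta|^{3p}\le K$, and there is a function $R=R(\mathbf x)\ge1$ such that $E\{R^p\exp(|(\mathbf x,\theta)|/R)\}\le K$ for all unit vectors $\theta$.

Condition (A) covers Gaussian noise, and it is no restriction if $t=0$. The input condition in (B) holds with a constant $R$ if the one-dimensional marginals are uniformly subexponential. For bounded $n$ it follows from (2.2), with $R=1+|\mathbf x|$ and a larger $K$.

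**Theorem 2** *Let $p\ge3$ be an integer. Assume (2.1)–(2.3) and either (A) or (B). Let $\sigma$ have bounded derivatives up to order $p-1$, and let $\|D^j\varphi(\mathbf v)\|\le Kn$ for $|\mathbf v|\le r$ and $1\le j\le p-2$. If $\mathcal Y_M$ is any of $\mathcal L_M,\mathcal E_M,\mathcal G_M$, then there are numbers $c_j$, independent of $M$, such that for all $n,M\ge1$*

$$\Big|E\{\mathcal Y_M\}-\sum_{0\le j<p/2}\frac{c_j}{M^j}\Big|\le C\Big(\frac nM\Big)^{p/2},\qquad |c_j|\le Cn^j. \tag{2.5}$$

*The coefficients $c_0,c_1$ are those of (2.4), and the others are computed by the finite recursion (3.13). In particular, for $p=4$ the remainders in (2.4) are $O(n^2/M^2)$.*

**Remark.** For fixed $n$, the assumptions of [3] imply those of Theorem 2 with $p=3$ and (B), provided the smoothness of $\rho$ is understood in a neighbourhood of $\mathbf w^0$, as in the proof given there. Thus Theorems 1 and 2 each contain the theorem of [3], with one correction. That theorem gives $n\beta/(2M)$ for $E\{\mathcal G_M\}$ at $t=0$, whereas the correct value is $n/(2M)$. The factor $\beta^{-1}$ in the Gaussian covariance is lost in formula (3.24) of [3].

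To state the second term, put $h=(\mathbf w^0,\mathbf x)$ and

$$\kappa_2=\sigma'(h)^2,\qquad \kappa_3=3\sigma'(h)\sigma''(h),\qquad \kappa_4=3\sigma''(h)^2+4\sigma'(h)\sigma'''(h).$$

The matrix $\mathbf A=E\{\kappa_2\mathbf x\mathbf x^T\}$ is positive definite by Proposition 1 below. Define

$$\xi=\mathbf A^{-1/2}\mathbf x,\qquad \mathbf g=\mathbf A^{-1/2}\nabla\varphi(0),\qquad \mathbf S=\mathbf A^{-1/2}D^2\varphi(0)\mathbf A^{-1/2},$$

$$U_{ijk}=E\{\kappa_3\xi_i\xi_j\xi_k\},\qquad |U|^2=\sum U_{ijk}^2,\qquad \boldsymbol\pi=E\{\kappa_3|\xi|^2\xi\},\qquad \Xi=E\{\kappa_2^2|\xi|^4\},$$

$$\Gamma=\frac12\Big|\mathbf g-\frac{\boldsymbol\pi}2\Big|^2+\frac12\mathrm{Tr}\,\mathbf S+\frac{|U|^2}{12}-\frac18E\{\kappa_4|\xi|^4\}.$$

**Theorem 3** *If $t=0$ and the assumptions of Theorem 2 hold with $p=6$, then*

$$\begin{aligned}
E\{\mathcal L_M\}&=\frac n{2\beta M}+\frac{\Gamma}{\beta^2M^2}+O(\varepsilon^3),\\
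E\{\mathcal G_M\}&=\frac n{2M}+\Big(\frac\Gamma\beta+\frac\Xi4-\frac n2\Big)\frac1{M^2}+O(\varepsilon^3).
\end{aligned} \tag{2.6}$$

**Remark.** Take $\sigma=\tanh$, $\mathbf w^0=0$, standard Gaussian inputs, and $\rho$ uniform on the unit ball. Then $\Gamma=\Xi=n(n+2)$. So the remainder $O(n^2/M^2)$ is sharp in every dimension. Moreover, the relative error of the first-order law does not tend to zero if $n/M$ tends to a small positive constant.

The condition $p>2$ is also needed. Take $n=1$ and let $x=0$ with probability $1-M^{-2}$ and $x=\pm M$ otherwise. Then (2.2) holds with $p=2$, but $E\{\mathcal G_M\}=\beta t^2/2+O(M^{-2})$.

For Gaussian inputs, the expansion at fixed $n$ determines the whole expansion in $1/\alpha$ in the thermodynamic limit.

**Corollary** *Let $\mathbf x$ be standard Gaussian, and let $\rho$ be centered Gaussian with covariance $n^{-1}\mathbf I$. Fix $|\mathbf w^0|$, a noise law with all moments finite, and a function $\sigma$ satisfying (2.1) with all derivatives bounded. Then $c_j$ is a polynomial in $n$ of degree at most $j$. If $c_j^*$ is its coefficient of $n^j$, then for every $J$*

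$$\limsup_{n\to\infty,\ M/n\to\alpha}\Big|E\{\mathcal Y_M\}-\sum_{j=0}^Jc_j^*\alpha^{-j}\Big|\le C_J\,\alpha^{-J-1}.$$

## 3 Proof of Main Results

From now on $(\mathbf x,\eta)$ denotes the example with number $M+1$. Put

$$\mathbf v=\mathbf w-\mathbf w^0,\qquad \bar{\mathbf v}=\frac{\mathbf v}{\max(1,|\mathbf v|)},\qquad u=(\mathbf x,\mathbf v),\qquad a=1+|\eta|,$$

$$\Delta=\sigma(h+u)-\sigma(h),\qquad \ell=\frac{\Delta^2}2+t\eta\Delta,\qquad \ell'=\partial_u\ell=(\Delta+t\eta)\sigma'(h+u).$$

Then $|\ell|\le Ca\min(1,|u|)$ and $|\ell'|\le Ca$. For $0\le s\le1$ let $\langle\cdot\rangle_s$ be the Gibbs average for the Hamiltonian $H_M+s\ell$. Thus $\langle\cdot\rangle_0=\langle\cdot\rangle$ is independent of $(\mathbf x,\eta)$, while $\langle\cdot\rangle_1$ is the Gibbs average for $M+1$ examples. Put $\psi(s)=E\langle\ell\rangle_s$. The definitions and the symmetry between the examples give

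$$E\{\mathcal L_{M+1}\}=\frac{t^2}2+\psi(1),\quad E\{\mathcal E_M\}=\frac{t^2}2+\psi(0),\quad E\{\mathcal G_M\}=\frac{\beta t^2}2+\beta\int_0^1\psi(s)\,ds. \tag{3.1}$$

All three mean errors are therefore bounded by $C$, and the remainder estimates are trivial when the number of examples is at most $n$. So we assume $n\le M$.

**Proposition 1** *Under (2.1)–(2.3) we have $c\mathbf I\le\mathbf A\le C\mathbf I$. There is a function $\tau\ge\sqrt\varepsilon$ of the first $M$ examples such that*

$$E\tau^p\le C\varepsilon^{p/2},\qquad \langle\exp(cM|\bar{\mathbf v}|^2)\rangle\le\exp(CM\tau^2). \tag{3.2}$$

*Moreover, $E\langle|\bar{\mathbf v}|^q\rangle\le C\varepsilon^{q/2}$ for $0\le q\le p$.*

We use two exact identities. Let $\mathbf v_1,\mathbf v_2,\dots$ be replicas, that is, independent samples from the Gibbs measure under consideration. We write $u_b,\Delta_b,\ell_b$, and so on, for the values at $\mathbf v_b$. For a function $G$ of $k$ replicas,

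$$\frac d{ds}\langle G\rangle_s=\langle GJ_k\rangle_s,\qquad J_k=-\beta(\ell_1+\dots+\ell_k-k\ell_{k+1}).$$

Put $\Lambda_0=1$ and $\Lambda_j=J_kJ_{k+1}\cdots J_{k+j-1}/j!$. For $m\ge1$, Taylor's formula gives the first identity:

$$\langle G\rangle_s=\sum_{j<m}s^j\langle G\Lambda_j\rangle+m\int_0^s(s-s')^{m-1}\langle G\Lambda_m\rangle_{s'}\,ds'. \tag{3.3}$$

Next, fix a smooth function $0\le\chi\le1$ which equals $1$ for $|\mathbf v|\le r/2$, has compact support in $|\mathbf v|<r$, and satisfies $|\nabla\chi|\le C$. Put $\hat{\mathbf v}=\chi(\mathbf v)\mathbf v$. For a polynomial $P$ of the replicas write

$$\nu(P)=E\langle P(\hat{\mathbf v}_1,\hat{\mathbf v}_2,\dots)\rangle .$$

Let $\mathbf f$ be a nonrandom vector polynomial of $k$ replicas, let $b\le k$, and put $\mathbf F=\chi(\mathbf v_b)\mathbf f(\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_k)$. Integration by parts in $\mathbf v_b$ gives

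$$\beta\langle(\nabla H_{M+1}(\mathbf w^0+\mathbf v_b),\mathbf F)\rangle_1=\langle\mathrm{div}_b\mathbf F+(\nabla\varphi(\mathbf v_b),\mathbf F)\rangle_1 .$$

The $M+1$ examples contribute equally to the expectation of the left side. This yields the second identity:

$$E\langle\ell'_b\,(\mathbf x,\mathbf F)\rangle_1=\delta\,E\langle\mathrm{div}_b\mathbf F+(\nabla\varphi(\mathbf v_b),\mathbf F)\rangle_1,\qquad \delta=\frac1{\beta(M+1)}. \tag{3.4}$$

### Proof of Theorem 1

Put

$$Y=a\big(|(\mathbf x,\bar{\mathbf v})|+|\bar{\mathbf v}|\big),\qquad \Omega=\{\mathbf v:Y\le r/2\},\qquad W=Y\,1_{\Omega^c}.$$

Then $|\ell|+|\eta\Delta|\le CY$. By independence and Proposition 1, $E\langle Y^q\rangle\le C\varepsilon^{q/2}$ for $0\le q\le p$. Since $\gamma\le\min(p,3)/2$, it follows that

$$E\langle W\rangle\le C\varepsilon^\gamma,\qquad E\langle\min(Y^2,Y^3)\rangle\le C\varepsilon^\gamma. \tag{3.5}$$

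We also need the first bound for the measure which depends on $(\mathbf x,\eta)$.

**Proposition 2** *Under the assumptions of Theorem 1, $E\langle W\rangle_1\le C\varepsilon^\gamma$.*

Let $\ell^*=\ell\,1_\Omega$, and define $\langle\cdot\rangle^*_s$, $\Lambda_j^*$ and $\psi^*(s)$ with $\ell^*$ in place of $\ell$. Formula (3.3) holds for these objects as well. We have $|\ell^*|\le C\min(Y,1)$, so $\langle\cdot\rangle_s^*$ has density at most $C$ with respect to $\langle\cdot\rangle$.

If $G$ is a function of two replicas with $|G|\le C(Y_1+Y_2)$, then

$$|\langle G\rangle_1-\langle G\rangle_1^*|\le C(\langle W\rangle_1+\langle W\rangle). \tag{3.6}$$

Indeed, the two measures coincide when conditioned on $\Omega\times\Omega$, and the common conditional mean $G_0$ of $G$ is bounded by $C$. Each of the two averages differs from $G_0$ by the integral of $G-G_0$ over the complement of $\Omega\times\Omega$. On that complement $|G-G_0|\le C(W_1+W_2)$.

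Furthermore,

$$\beta\int_0^1(\langle\ell\rangle_s-\langle\ell^*\rangle^*_s)\,ds=-\ln\langle e^{-\beta(\ell-\ell^*)}\rangle_1^*=\ln\langle e^{\beta(\ell-\ell^*)}\rangle_1 .$$

By Jensen's inequality this quantity lies between $\beta\langle\ell-\ell^*\rangle_1$ and $\beta\langle\ell-\ell^*\rangle_1^*$. Also $|\ell-\ell^*|\le CW$. Together with (3.5), (3.6) and Proposition 2, this shows that replacing $\psi$ by $\psi^*$ in (3.1) makes an error $O(\varepsilon^\gamma)$.

Put $\tilde Y=Y_1+Y_2+Y_3$, and write $G\approx G'$ if $|G-G'|\le C\min(\tilde Y^2,\tilde Y^3)$. By (3.5), such a difference contributes $O(\varepsilon^\gamma)$ to $E\langle\cdot\rangle_s^*$. Define

$$z_b=\sigma'(h)(\mathbf x,\hat{\mathbf v}_b),\qquad y_b=E\langle z_1z_b\rangle=\nu((\mathbf A\mathbf v_b,\mathbf v_1)),\qquad G_b=\ell_b'\,\chi(\mathbf v_b)(\mathbf x,\hat{\mathbf v}_1).$$

Note that $y_3=y_2$ and $|G_b|\le CY_1$. For $b\le2$ and $b'\le3$,

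$$\begin{aligned}
\ell_1^*&\approx\tfrac12z_1^2+t\eta\Delta_1, &\ell_1^*\ell_{b'}^*&\approx t^2\eta^2z_1z_{b'},\\
G_b&\approx z_1z_b+t\eta\,\sigma'(h+u_b)\chi(\mathbf v_b)(\mathbf x,\hat{\mathbf v}_1),\qquad &G_b\ell_{b'}^*&\approx t^2\eta^2z_1z_{b'}.
\end{aligned} \tag{3.7}$$

For $\tilde Y\le r/2$ all cutoffs equal $1$, and these relations follow from Taylor's formula and (2.1). For $\tilde Y>r/2$ every term in them is $O(\tilde Y^2)$.

Apply the starred form of (3.3) with $m=2$ to $\ell_1^*$ (with $k=1$) and to $G_b$ (with $k=2$). The integrands of the remainders are at most $CY_*\min(Y_*,1)^2$, where $Y_*=Y_1+\dots+Y_4$. They therefore contribute $O(\varepsilon^\gamma)$. The terms of (3.7) which are linear in $\eta$ have zero mean under $E\langle\cdot\rangle$. Using (3.6) for $G_b$, we obtain

$$\psi^*(s)=\tfrac12y_1-s\beta t^2(y_1-y_2)+O(\varepsilon^\gamma),\qquad E\langle G_b\rangle_1=y_b-\beta t^2(y_1-y_2)+O(\varepsilon^\gamma).$$

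Now $E\langle G_b\rangle_1$ is the left side of (3.4) for $\mathbf f=\mathbf v_1$. The integrand on the right side is $n1_{\{b=1\}}+O(n|\bar{\mathbf v}_1|+n|\bar{\mathbf v}_2|)$. By Proposition 1 for $M+1$ examples, the right side equals $\delta n1_{\{b=1\}}+O(\varepsilon^{3/2})$. Solving the equations for $b=1,2$ gives

$$y_1-y_2=\delta n+O(\varepsilon^\gamma),\qquad y_1=(1+\beta t^2)\delta n+O(\varepsilon^\gamma).$$

Hence

$$\psi^*(s)=\frac{\delta n}2\big(1+(1-2s)\beta t^2\big)+O(\varepsilon^\gamma).$$

Since $\beta\delta n=\varepsilon+O(\varepsilon^2)$, formula (3.1) gives (2.4). ∎

### Proof of Theorem 2

Only a bounded number of replicas occurs below. Let $V\le1$ be the largest of their norms $|\bar{\mathbf v}_b|$. Let $X$ denote an expression $1+\sum_i|(\mathbf x,\theta_i)|$ with a bounded number of terms, where each $\theta_i$ is a nonrandom Borel function of the replicas and $|\theta_i|\le1$. We always include the directions $\mathbf v_b/|\mathbf v_b|$ among the $\theta_i$, with $0/0=0$. Then $|\ell_b|\le CaVX$ and $|(\mathbf x,\hat{\mathbf v}_b)|\le VX$.

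**Proposition 3** *Under (2.1)–(2.3) and either (A) or (B),*

$$E\langle a^pX^pV^q\rangle_s\le C\varepsilon^{q/2}\qquad(0\le q\le p,\quad 0\le s\le1). \tag{3.8}$$

A *monomial* of degree $d\ge0$ is an expression $T(\mathbf v_{b_1},\dots,\mathbf v_{b_d})$, where $T$ is a nonrandom $d$-linear form, independent of $M$, with $\|T\|\le C$. A polynomial is *admissible* if it is a sum of at most $C$ monomials. By Proposition 1, a monomial $P$ of degree $d\le p$ has $\nu(P)=O(\varepsilon^{d/2})$.

We use two facts about these norms. First, if $\phi$ is bounded and $j\le p$, then the form $E\{\phi(h)(\mathbf x,\cdot)\cdots(\mathbf x,\cdot)\}$ with $j$ factors has bounded norm, by Hölder's inequality. Second, taking the trace over two arguments multiplies the norm of a form by at most $n$.

We also need a form of Taylor's formula. Let $\Pi$ be a product of $j\ge1$ factors $\Delta_{b_i}$, possibly multiplied by one factor $\chi(\mathbf v_b)\sigma'(h+u_b)$. Suppose that $1\le m\le p-1$, or that $m=p$ and $j\ge2$. Then

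$$\Pi=\Pi_{<m}+O((VX)^m), \tag{3.9}$$

where $\Pi_{<m}$ is a polynomial in the variables $(\mathbf x,\hat{\mathbf v}_1),(\mathbf x,\hat{\mathbf v}_2),\dots$. Its terms have degrees in $[j,m-1]$, and its coefficients are bounded functions of $h$.

To prove (3.9) for $VX\le r/2$, multiply the Taylor expansions of the factors. The remainder is $O(|u|^{p-1})$ for $\Delta$ and $O(|u|^{p-2})$ for $\sigma'(h+u)$, and each $\Delta$ is $O(|u|)$. For $VX>r/2$, the bounded function $\Pi$ and each term of $\Pi_{<m}$ are separately $O((VX)^m)$.

*Step 1: reduction to polynomials.* Apply (3.3) to $G=\ell_1$ with $m=p-1$. The integrand of the remainder is $O((aVX)^p)$, so (3.8) applies to it. In the other terms the Gibbs measure is independent of $(\mathbf x,\eta)$, and we average over $\eta$ first. Since $E\eta=0$, each $E_\eta\{\ell_1\Lambda_j\}$ is a linear combination of products of at least two factors $\Delta_b$. Use (3.9) with $m=p$ and average over $\mathbf x$. This gives

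$$\psi(s)=\sum_{j=0}^{p-2}s^j\nu(P^{(j)})+O(\varepsilon^{p/2}), \tag{3.10}$$

where the $P^{(j)}$ are admissible and their terms have degrees in $[2,p-1]$.

*Step 2: the recursion.* Let $P$ be a monomial of degree $d$, where $1\le d\le p-1$. Put $q=p$ if $d\ge2$, and $q=p-1$ if $d=1$. After relabelling the replicas, $P$ is one of

$$P_b=T(\mathbf v_b,\mathbf v_{b_2},\dots,\mathbf v_{b_d}),\qquad b=1,\dots,d,$$

where $b_2,\dots,b_d\le d-1$. Define $P_{d+1}$ by the same formula and put $y_b=\nu(P_b)$. By symmetry of the replicas, $y_{d+1}=y_d$. Define $\mathbf f$ by

$$(\mathbf A\mathbf f,\mathbf y)=T(\mathbf y,\mathbf v_{b_2},\dots,\mathbf v_{b_d})\qquad(\mathbf y\in\mathbf R^n).$$

We expand both sides of (3.4) for this $\mathbf f$, with $k=d$ and each $b\le d$. Including the direction of $\mathbf F$ among the $\theta_i$, we have $|(\mathbf x,\mathbf f(\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_d))|\le CV^{d-1}X$ wherever $\chi(\mathbf v_b)\ne0$. We also include the direction of $\mathbf f(\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_d)$ itself, so that this bound holds everywhere.

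On the left use (3.3) with $m=q-d+1$, so that $2\le m\le p-1$. The integrand of the remainder is at most $Ca^{m+1}X^{m+1}V^q$, and it contributes $O(\varepsilon^{q/2})$. For $j<m$, the function $\chi(\mathbf v_b)E_\eta\{\ell_b'\Lambda_j\}$ is a linear combination of products $\Pi$. We expand them by (3.9) with the same $m$, which again makes an error $O(\varepsilon^{q/2})$.

These expansions have no constant term. Linear terms come only from $j=0$ and $j=1$, and their sum is

$$\sigma'(h)^2\Big(\mathbf x,\ \hat{\mathbf v}_b-\beta t^2\sum_{i\le d}(\hat{\mathbf v}_i-\hat{\mathbf v}_{d+1})\Big).$$

Multiplying by $(\mathbf x,\mathbf f)$ and averaging, we find that the left side of (3.4) equals

$$y_b-\beta t^2\sum_{i\le d}(y_i-y_d)+\nu(Q_b)+O(\varepsilon^{q/2}), \tag{3.11}$$

where $Q_b$ is admissible, with degrees in $[d+1,q-1]$.

On the right consider $G=n^{-1}(\mathrm{div}_b\mathbf F+(\nabla\varphi(\mathbf v_b),\mathbf F))$. It is bounded by $C$, because the Jacobian of $\mathbf F$ has bounded operator norm. If $q=2$, this bound is all we need.

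If $q>2$, then $G$ is an admissible polynomial of $\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_d$, with degrees in $[\max(d-2,0),q-3]$, plus $O(V^{q-2})$. For $V\le r/2$ this follows from the trace bound and Taylor's formula for $\nabla\varphi$. That formula is needed with a remainder of order $q-d-1\le p-3$, so it involves at most $p-2$ derivatives of $\varphi$. For $V>r/2$ the claim follows from boundedness.

Apply (3.3) to $G$ with $m=q-2$. The remainder is $O(\varepsilon^{(q-2)/2})$ by (3.8). By (3.9), each $E_{\mathbf x,\eta}\Lambda_j$ with $j<m$ is an admissible polynomial of the $\hat{\mathbf v}_i$ plus $O(V^{q-2})$. Multiplying the expansions, we find that the right side of (3.4) equals

$$\delta n\,\nu(Q_b')+O(\varepsilon^{q/2}), \tag{3.12}$$

where $Q_b'$ is admissible, with degrees in $[\max(d-2,0),q-3]$. For $q=2$ we take $Q_b'=0$.

Consider the linear system

$$y_b-\beta t^2\sum_{i\le d}(y_i-y_d)=\lambda_b,\qquad b=1,\dots,d.$$

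It implies $y_b-y_d=\lambda_b-\lambda_d$. So for every $\beta$ and $t$ its solution is

$$y_b=\lambda_b+\beta t^2\sum_{i\le d}(\lambda_i-\lambda_d).$$

Equating (3.11) and (3.12) and using this formula, we obtain

$$\nu(P)=\nu(Q)+\delta n\,\nu(Q')+O(\varepsilon^{q/2}). \tag{3.13}$$

Here $Q$ and $Q'$ are admissible. The degrees in $Q$ lie in $[d+1,p-1]$, and those in $Q'$ lie in $[\max(d-2,0),p-3]$.

*Step 3: iteration.* If $P$ is a monomial of degree $d$, give the term $(\delta n)^i\nu(P)$ the weight $2i+d$. Start from (3.10). Discard each term of weight at least $p$, since it is $O(\varepsilon^{p/2})$. Apply (3.13) to each remaining term of positive degree, and repeat.

Every new term has either a larger weight, or the same weight and a smaller degree. So the process stops after a number of rounds which depends only on $p$, and all norms stay bounded. Terms of degree $1$ arise only from $Q'$, so they have $i\ge1$. Thus every error made in (3.13) contributes $O(\varepsilon^{p/2})$. At the end only terms of degree $0$ remain:

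$$\psi(s)=\sum_{1\le i<p/2}B_i(s)\,(\delta n)^i+O(\varepsilon^{p/2}).$$

The $B_i$ are polynomials in $s$ of degree at most $p-2$. Their coefficients are independent of $M$ and bounded by $C$.

By (3.1) this is (2.5) for $\mathcal L_{M+1}$. For $\mathcal E_M$ and $\mathcal G_M$, expand $(\delta n)^i=(\varepsilon/\beta)^i(1+1/M)^{-i}$ in powers of $1/M$ and use $1/M\le\varepsilon$. Letting $M\to\infty$ at fixed $n$ shows that the $c_j$ are unique. Hence they do not depend on $p$, and $c_0,c_1$ agree with (2.4). ∎

### Proof of Theorem 3

By Theorem 2 it remains to find $c_2$. We may therefore fix $n$, let $M\to\infty$, and allow constants to depend on $n$. Write $\mathbf v$ for $\mathbf A^{1/2}\mathbf v$. Then $u=(\xi,\mathbf v)$ and $E\{\kappa_2\xi\xi^T\}=\mathbf I$. For $t=0$,

$$\ell=\frac{\kappa_2u^2}2+\frac{\kappa_3u^3}6+\frac{\kappa_4u^4}{24}+O(|u|^5),$$

so the expansion of $\Lambda_j$ starts at degree $2j$. We write out the first terms of (3.11) and (3.12).

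For $\mathbf f$ homogeneous of degree $d-1\le3$, the leading terms give

$$\nu((\mathbf v_b,\mathbf f))=\delta\,\nu(\mathrm{div}_b\mathbf f)+O(\delta^{(d+1)/2}).$$

This is the Gaussian recursion for moments. So the moments of degrees $d=2$ and $d=4$ agree, up to $O(\delta^{(d+1)/2})$, with those of independent centered Gaussian replicas of covariance $\delta\mathbf I$.

Now take $k=b=1$. A constant $\mathbf f$ gives $\nu(\mathbf v)+\frac12\nu(U(\mathbf v,\mathbf v,\cdot))=\delta\mathbf g+O(\delta^{3/2})$. Hence

$$\nu(\mathbf v)=\delta\mathbf m+O(\delta^{3/2}),\qquad \mathbf m=\mathbf g-\boldsymbol\pi/2.$$

The remaining equalities hold up to $O(\delta^{5/2})$. Put $I_3=\nu(U(\mathbf v,\mathbf v,\mathbf v))$ and $I_4=E\{\kappa_4|\xi|^4\}$. The field $\mathbf f=U(\mathbf v,\mathbf v,\cdot)$ has divergence $2(\boldsymbol\pi,\mathbf v)$, and it gives

$$I_3+\frac{\delta^2}2(|\boldsymbol\pi|^2+2|U|^2)=\delta^2\big(2(\boldsymbol\pi,\mathbf m)+(\boldsymbol\pi,\mathbf g)\big).$$

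Thus $I_3=\delta^2(3(\boldsymbol\pi,\mathbf m)-|U|^2)$.

For $\mathbf f=\mathbf v$, the term with $\Lambda_1$ on the left has leading part $-\frac\beta2\kappa_2^2u_1^2(u_1^2-u_2^2)$. Therefore

$$\nu(|\mathbf v|^2)+\frac{I_3}2+\frac{\delta^2I_4}2-\beta\delta^2\Xi=\delta n+\delta^2\big((\mathbf g,\mathbf m)+\mathrm{Tr}\,\mathbf S\big).$$

Finally, (3.10) reads

$$\psi(s)=\frac{\nu(|\mathbf v|^2)}2+\frac{I_3}6+\frac{\delta^2I_4}8-\frac{s\beta\delta^2\Xi}2=\frac{\delta n}2+\delta^2\Big(\Gamma+\frac{(1-s)\beta\,\Xi}2\Big).$$

Substitution in (3.1) gives the coefficients in (2.6). ∎

### Proof of the Corollary

For every $p$, the assumptions of Theorem 2 hold with (B) and with $K$ independent of $n$. Write $\mathbf w^0=|\mathbf w^0|\mathbf e$ with $|\mathbf e|=1$. Consider the multilinear forms which are sums of products of factors $(\mathbf e,\mathbf y_i)$ and $(\mathbf y_i,\mathbf y_j)$, with coefficients polynomial in $n$.

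By Wick's formula this class contains the forms $E\{\phi(h)\prod_i(\mathbf x,\mathbf y_i)\}$. It also contains the derivatives of $\varphi$ at $0$, and the form of $\mathbf A^{-1}$, which is a combination of $\mathbf I$ and $\mathbf e\mathbf e^T$ with coefficients independent of $n$. The class is closed under products and traces. Hence the forms in (3.10) belong to it, and so do those of $Q$ and $nQ'$ in (3.13) whenever the form of $P$ does.

It follows that $c_j$ is a polynomial in $n$. Its degree is at most $j$ because $|c_j|\le Cn^j$. The last assertion follows from (2.5) with $p=2J+2$ if $J\ge1$. For $J=0$ it follows from (2.4) when $\alpha\ge1$, and from the boundedness of the errors when $\alpha<1$. ∎

## 4 Auxiliary results

Let $\mathsf P'\le e^L\mathsf P$ be probability measures, let $\zeta\ge0$, and let $q\ge0$. Then

$$\int\zeta^q\,d\mathsf P'\le C_q\Big(1+L+\ln\int e^\zeta d\mathsf P\Big)^q. \tag{4.1}$$

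Indeed, Markov's inequality gives $\mathsf P'\{\zeta>L+\ln\int e^\zeta d\mathsf P+y\}\le e^{-y}$.

We also use the following standard results. Here $\varsigma_\mu$ are independent symmetric signs, and $F\ge0$ is convex and nondecreasing on $[0,\infty)$.

(i) *Symmetrization* [20, Lemma 2.3.1]. For i.i.d. variables $z_\mu$ and a class of integrable functions $f$,

$$EF\Big(\sup_f\Big|\sum(f(z_\mu)-Ef)\Big|\Big)\le EF\Big(2\sup_f\Big|\sum\varsigma_\mu f(z_\mu)\Big|\Big).$$

(ii) *Contraction* [19, Theorem 4.12]. If the $\phi_\mu$ are 1-Lipschitz, $\phi_\mu(0)=0$, and $y$ ranges over a bounded subset of $\mathbf R^M$, then

$$EF\Big(\tfrac12\sup_y\Big|\sum\varsigma_\mu\phi_\mu(y_\mu)\Big|\Big)\le EF\Big(\sup_y\Big|\sum\varsigma_\mu y_\mu\Big|\Big).$$

(iii) *Kahane's inequality* [19, Theorem 4.7]. For a sum $\sum\varsigma_\mu y_\mu$ in a normed space, the $L^p$ norm is at most $C_p$ times the $L^1$ norm.

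(iv) *Half-spaces.* For fixed points $\mathbf x_\mu\in\mathbf R^n$ and real numbers $\lambda_\mu$,

$$\Big\|\sup_{\mathbf w,y}\Big|\sum\varsigma_\mu\lambda_\mu1_{\{(\mathbf w,\mathbf x_\mu)>y\}}\Big|\Big\|_{L^p}\le C_p\Big(n\sum\lambda_\mu^2\Big)^{1/2}.$$

To obtain (iv), recall that half-spaces have Vapnik–Chervonenkis dimension $n+1$. Their $\lambda$-covering numbers in $L^2$ of any probability measure are therefore at most $(C/\lambda)^{Cn}$ for $0<\lambda<1$ [20, Theorem 2.6.4]. Apply this to the measure with weights proportional to $\lambda_\mu^2$, and then use the entropy integral bound [20, Corollary 2.2.8] and (iii).

### Proof of Proposition 1

Let $|\theta|=1$ and $c_*=(2K)^{-1/2}$. Hölder's inequality gives

$$K^{-1}\le c_*^2+K^{2/p}\,\mathrm{Prob}\{|(\mathbf x,\theta)|\ge c_*\}^{1-2/p}.$$

Since $Eh^2\le C$, there is a constant $C_*$ such that the event $\{|(\mathbf x,\theta)|\ge c_*,\ |h|\le C_*\}$ has probability at least $c$. The function $\sigma'$ has a positive minimum on $[-C_*-1,C_*+1]$. Together with the monotonicity of $\sigma$, this gives the lower bounds in

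$$c\mathbf I\le\mathbf A\le C\mathbf I,\qquad 8\kappa|\bar{\mathbf v}|^2\le\Phi(\mathbf v):=E\ell=\tfrac12E\Delta^2\le C|\mathbf v|^2, \tag{4.2}$$

with a constant $\kappa>0$. The upper bounds follow from (2.1) and (2.2).

Let $\ell^{(\mu)},a^{(\mu)},h^{(\mu)}$ be the quantities $\ell,a,h$ for the example $\mu$. The function $\mathcal H=\sum_{\mu\le M}\ell^{(\mu)}$ differs from $H_M$ by a term independent of $\mathbf v$. Put

$$S(s)=\sup_{|\mathbf v|\le s}\Big|\frac{\mathcal H(\mathbf v)}M-\Phi(\mathbf v)\Big|,\qquad \zeta=\frac1M\Big|\sum_{\mu\le M}\varsigma_\mu a^{(\mu)}\mathbf x^{(\mu)}\Big|.$$

By (iii) and Minkowski's inequality, $E\zeta^p\le C\varepsilon^{p/2}$. As a function of $u$, $\ell$ vanishes at $0$ and has Lipschitz constant at most $Ca$. Thus (i) and (ii) give

$$EF(S(s))\le EF(Cs\zeta). \tag{4.3}$$

To estimate $S(\infty)$, put $\phi_\mu(y)=\frac12(y-\sigma(h^{(\mu)}))^2+t\eta^{(\mu)}(y-\sigma(h^{(\mu)}))$. Then

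$$\ell^{(\mu)}=\phi_\mu(-1)+\int_{-1}^1\phi_\mu'(y)\,1_{\{\sigma((\mathbf w,\mathbf x^{(\mu)}))>y\}}\,dy.$$

On $[-1,1]$ we have $|\phi_\mu|+|\phi_\mu'|\le Ca^{(\mu)}$. Since $\sigma$ is increasing, the indicators are those of half-spaces, possibly empty or equal to $\mathbf R^n$. By (i), (iv) and Minkowski's inequality,

$$ES(\infty)^p\le C\varepsilon^{p/2}. \tag{4.4}$$

Call an integer $j\ge0$ *bad* if $S(2^{-j})>\kappa4^{-j}$. Let $\tau$ be the largest of $\sqrt\varepsilon$, $S(\infty)/\kappa$, and the numbers $2^{1-j}$ with $j$ bad. Inequality (4.3) with $F(y)=(2\cdot4^jy/\kappa-1)_+$ gives

$$\mathrm{Prob}\{j\text{ is bad}\}\le E(C2^j\zeta-1)_+ .$$

For $y\ge0$,

$$\sum_{j\ge0}2^{-jp}(2^jy-1)_+\le y\sum_{j:\,2^{-j}<y}2^{-j(p-1)}\le2y^p.$$

Together with (4.4), these bounds give $E\tau^p\le C\varepsilon^{p/2}$.

We claim that for every $\mathbf v$

$$|\mathcal H(\mathbf v)/M-\Phi(\mathbf v)|\le4\kappa(|\bar{\mathbf v}|^2+\tau^2). \tag{4.5}$$

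If $\tau\ge1$ or $|\mathbf v|\ge1$, this follows from $S(\infty)\le\kappa\tau$. Otherwise take the smallest number $2^{-j}$ which is at least $\max(|\mathbf v|,\tau)$. This $j$ is not bad, by the definition of $\tau$, and (4.5) follows.

Put $c'=2\beta\kappa$. By (4.2) and (4.5), there is a constant $C'\ge c'$ such that

$$\langle e^{c'M|\bar{\mathbf v}|^2}\rangle\le e^{CM\tau^2}\,\frac{\int\rho\,e^{-c'M|\bar{\mathbf v}|^2}d\mathbf w}{\int_{\mathcal B}\rho\,e^{-C'M|\mathbf v|^2}d\mathbf w}.$$

The part of the numerator outside $\mathcal B$ is at most $e^{-c'Mr^2}$. By (2.3), this is at most $e^{Kn}$ times the part inside $\mathcal B$. On $\mathcal B$ we have $|\varphi(\mathbf v)-\varphi(0)|\le n$. A dilation also gives

$$\int_{|\mathbf v|\le r}e^{-c'M|\mathbf v|^2}d\mathbf v\le(C'/c')^{n/2}\int_{|\mathbf v|\le r}e^{-C'M|\mathbf v|^2}d\mathbf v.$$

So the fraction is at most $e^{Cn}\le e^{CM\tau^2}$, which proves (3.2). Finally, (4.1) with $L=0$ gives $\langle|\bar{\mathbf v}|^q\rangle\le C\tau^q$, because $M\tau^2\ge1$. ∎

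### Proof of Proposition 2

For $\mu\le M+1$ consider the random norm $N_\mu(\mathbf y)=a^{(\mu)}(|(\mathbf x^{(\mu)},\mathbf y)|+|\mathbf y|)$. Then $Y=N_{M+1}(\bar{\mathbf v})$. Fix $s,\omega>0$ and put

$$\vartheta(\mathbf y)=\mathrm{Prob}\{N_1(\mathbf y)>s\}\le\frac{C|\mathbf y|^p}{s^p},\qquad \Theta(\mathbf y)=\sum_{\mu\le M+1}\big(1_{\{N_\mu(\mathbf y)>s\}}-2\vartheta(\mathbf y)\big).$$

Since $1+(e-1)\vartheta\le e^{2\vartheta}$, we have $Ee^{\Theta(\mathbf y)}\le1$ for each fixed $\mathbf y$.

Let $\mathsf Q_{\mathbf z}$ be the Gaussian measure with mean $\mathbf z$ and covariance $\omega^2n^{-1}\mathbf I$. Its relative entropy with respect to $\mathsf Q_0$ is $n|\mathbf z|^2/(2\omega^2)$. By Jensen's inequality, for all $\mathbf z$ simultaneously,

$$\int\Theta\,d\mathsf Q_{\mathbf z}\le\frac{n|\mathbf z|^2}{2\omega^2}+\ln\int e^\Theta d\mathsf Q_0. \tag{4.6}$$

The last term does not depend on $\mathbf z$, and its expectation is nonpositive.

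The inequality $N_\mu(\mathbf z+\mathbf y)+N_\mu(\mathbf z-\mathbf y)\ge2N_\mu(\mathbf z)$ and the symmetry of the Gaussian law give $\mathsf Q_{\mathbf z}\{N_\mu\ge N_\mu(\mathbf z)\}\ge1/2$. Also $\int|\mathbf y|^pd\mathsf Q_{\mathbf z}\le C(|\mathbf z|^p+\omega^p)$. So the left side of (4.6) is at least

$$\frac12\sum_{\mu\le M+1}1_{\{N_\mu(\mathbf z)>s\}}-C(M+1)\frac{|\mathbf z|^p+\omega^p}{s^p}.$$

Set $\mathbf z=\bar{\mathbf v}$, apply $E\langle\cdot\rangle_1$, and divide by $M+1$. The symmetry between the examples and Proposition 1 for $M+1$ examples give

$$E\langle1_{\{Y>s\}}\rangle_1\le C\Big(\frac{\varepsilon^2}{\omega^2}+\frac{\varepsilon^{p/2}+\omega^p}{s^p}\Big).$$

Choose $\omega^{p+2}=\varepsilon^2s^p$. The right side is then at most $C((\varepsilon/s)^\gamma+\varepsilon^{p/2}s^{-p})$. Since $1<\gamma\le p/2$, we conclude that

$$E\langle W\rangle_1=\frac r2\,E\langle1_{\{Y>r/2\}}\rangle_1+\int_{r/2}^\infty E\langle1_{\{Y>s\}}\rangle_1\,ds\le C\varepsilon^\gamma.\qquad∎$$

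### Proof of Proposition 3

It is enough to treat $X=1+|(\mathbf x,\theta)|$. Since $|\ell|\le Ca$, the joint law of the replicas under $\langle\cdot\rangle_s$ has density at most $e^{Ca}$ with respect to their law under $\langle\cdot\rangle$.

Under (A), independence and Proposition 1 give

$$E\langle a^pX^pV^q\rangle_s\le E\{a^pe^{Ca}\}\;E\langle V^qE_{\mathbf x}X^p\rangle\le C\varepsilon^{q/2}.$$

Under (B), put $\zeta=|(\mathbf x,\theta)|/R$, so that $X\le R(1+\zeta)$. Apply (4.1) with $L=Ca$, first to $\zeta$ and then to each $cM|\bar{\mathbf v}_b|^2$. With (3.2) and $M\tau^2\ge1$ this gives

$$\langle X^{2p}\rangle_s^{1/2}\le CR^p\big(a+\ln\langle e^\zeta\rangle\big)^p\le Ca^pR^p\langle e^\zeta\rangle,$$

$$\langle V^{2q}\rangle_s^{1/2}\le C\Big(\frac{a+M\tau^2}M\Big)^{q/2}\le Ca^{p/2}\tau^q.$$

By the Cauchy–Schwarz inequality,

$$E\langle a^pX^pV^q\rangle_s\le C\,E\{a^{5p/2}\}\;E\big\{\tau^q\langle E_{\mathbf x}\{R^pe^\zeta\}\rangle\big\}\le C\,E\tau^q\le C\varepsilon^{q/2}.$$

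Here we used (B) and the fact that $\langle\cdot\rangle$, $\theta$ and $\tau$ do not depend on $(\mathbf x,\eta)$. ∎
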